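\documentclass[a4paper]{article}
\usepackage[top=2.8cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{Linear Sum Assignment with Edition by Merging Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of $n$ elements is to be turned into a set of $m$ elements, as cheaply
as possible, by substitutions, removals and insertions. Bougleux and Brun
showed that this problem and its dual can be solved in
$O(\min\{n,m\}^2\max\{n,m\})$ time and $O(nm)$ space. Their proof adapts the
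Hungarian algorithm, and a later proof reduces the problem to a rectangular
assignment problem. Both depend on the analysis of a search for shortest
augmenting paths. This report proves the same result by a short induction.
When two rows of the cost matrix compete for a column, we delete the column
and replace the two rows by their entrywise minimum, after a shift. A single
inequality in the induction hypothesis lets us lift the primal and dual
solutions of the smaller problem. The proof uses no path, no tree, and no
result on matchings or linear programs.
\end{abstract}

\section{Introduction}\label{sec-intro}
Many ways of comparing two collections of objects come down to pairing their
elements at least cost \cite{bur09}. The basic form of this question is the
following.

\begin{problem}[LSAP]
Let $\cU$ and $\cV$ be sets of sizes $n\leq m$, with a cost $c_{i,j}$ for
each $(i,j)\in\cU\times\cV$. The linear sum assignment problem asks for an
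injection $\varphi:\cU\to\cV$ minimizing $\sum_{i\in\cU}c_{i,\varphi(i)}$.
\end{problem}

\noindent
Suitable versions of the Hungarian algorithm \cite{kuhn55} solve it in
$O(n^2m)$ time \cite{bour71,tom71,ek72}. A recent detailed proof, and a
sharper bound for very unequal sizes, can be found in \cite{kwok25}.

When graph edit distances are approximated, an element of $\cU$ may also be
removed, and an element of $\cV$ inserted, each at its own cost. This gives
the linear sum assignment problem with edition (LSAPE). Padding both sets
with dummy elements turns it into a square LSAP, solved in $O((n+m)^3)$ time
\cite{riesen09}. The main result of Bougleux and Brun
\cite[Proposition~8]{bb16} is that the LSAPE and its dual can be solved in
$O(\min\{n,m\}^2\max\{n,m\})$ time and $O(nm)$ space. They obtain it from a
Hungarian algorithm with three kinds of augmenting paths, run once for each
of the two sets.

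The simplest earlier proof known to us is that of Bougleux, Ga\"uz\`ere,
Blumenthal and Brun \cite{bgbb20}, see also \cite[Chapter~4]{blu19}. It caps
the cost of each substitution at that of a removal followed by an insertion,
and arrives at an $n\times m$ LSAP. The reduction is short, but the time
bound is then supplied by the rectangular Hungarian algorithm. A complete
proof along these lines must still grow an alternating tree, maintain slacks
and predecessors, check that the dual updates preserve feasibility and the
tree, and exchange edges along a path. The recent solver of \cite{siv26}, for
uniform removal and insertion costs, is also built on such a search.

In this report the reduction and the search are both replaced by one
induction on the size of the matrix. Sections~\ref{sec-assed}
and~\ref{sec-pb} state the problem and the usual optimality criterion.
Section~\ref{sec-algo} proves the result (Theorem~\ref{th-main}), for
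arbitrary non-negative real costs and with the dual solution. All the work is
in Lemma~\ref{lem-merge}, and no cited result is used in the proofs.

Several ingredients are classical. Dual certificates and reduced costs belong
to the Hungarian method \cite{kuhn55}, and their form for edit matrices is
taken from \cite{bb16}. Adding rows one at a time is standard, see for
instance \cite{tho79}. Deleting a node and merging two of its neighbors is
the Karp--Sipser rule for a node of degree two \cite{ks81}. Subtracting a
minimum, contracting and expanding again is the scheme used for optimum
branchings \cite{edm67}. Moreover, our recursion, once unrolled, is a form of
the Hungarian search in which the merged row holds the slacks. What we
contribute is the proof: the state of that search is itself a smaller
instance of the problem, and one inequality (Eq.~\ref{eq-top}) makes the
induction work. We have not seen this argument elsewhere.

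\section{Assignments with Edition}\label{sec-assed}
Let $\cU$ and $\cV$ be finite sets of any sizes $n$ and $m$. Let $\epsilon$
be a further symbol, and write $\cU_\epsilon=\cU\cup\{\epsilon\}$ and
$\cV_\epsilon=\cV\cup\{\epsilon\}$. We call the elements of $\cU_\epsilon$
rows, those of $\cV_\epsilon$ columns, and those of
$\cU_\epsilon\times\cV_\epsilon$ cells. For $i\in\cU$ and $j\in\cV$, the
cells $(i,j)$, $(i,\epsilon)$ and $(\epsilon,j)$ stand for a substitution, a
removal and an insertion.

\begin{definition}[$\epsilon$-assignment]
An $\epsilon$-assignment from $\cU$ to $\cV$ is a set $X$ of cells other than
$(\epsilon,\epsilon)$ which has exactly one cell in each row $i\in\cU$ and
exactly one cell in each column $j\in\cV$.
\end{definition}

\noindent
Row $\epsilon$ and column $\epsilon$ may thus be used any number of times.
The set $X$ is the support of the binary matrix used in \cite{bb16}, without
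the cell $(\epsilon,\epsilon)$, which is always selected there and costs
nothing.

\section{Minimal Assignments with Edition}\label{sec-pb}
\subsection{Edit costs, primal and dual problems}
An \emph{edit cost matrix} is a real matrix $\bC=(c_{i,j})$ indexed by the
cells, with $\bC\geq\mathbf{0}$ and $c_{\epsilon,\epsilon}=0$.

\begin{problem}[LSAPE]
Find an $\epsilon$-assignment $X$ minimizing
$A(X)=\sum_{(i,j)\in X}c_{i,j}$.
\end{problem}

\begin{problem}[dual of the LSAPE]
Call a pair $(\bu,\bv)\in\mathbb{R}^{\cU_\epsilon}\times
\mathbb{R}^{\cV_\epsilon}$ feasible if $u_\epsilon=v_\epsilon=0$ and
\begin{equation}\label{eq-dual}
  u_i+v_j\leq c_{i,j}\qquad\text{for every cell }(i,j).
\end{equation}
Find a feasible pair maximizing $E(\bu,\bv)=\sum_iu_i+\sum_jv_j$.
\end{problem}

\noindent
The dual variables may have either sign. The condition
$\bu,\bv\geq\mathbf{0}$ printed in \cite[Section~3.4]{bb16} is a slip, as the
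example in Section~4.3 of that paper already produces negative values. It
cannot be kept: if $n=1$, $m=2$, insertions cost $1$ and all other operations
cost $0$, then the minimum of $A$ is $1$, while the only non-negative
feasible pair is zero.

\subsection{Certificates of optimality}
\begin{definition}[certificate]
A certificate for $\bC$ is a triple $(X,\bu,\bv)$, where $X$ is an
$\epsilon$-assignment, $(\bu,\bv)$ is feasible, and Eq.~\ref{eq-dual} is an
equality at each cell of $X$.
\end{definition}

\begin{lemma}\label{lem-cert}
If $(X,\bu,\bv)$ is a certificate, then $X$ solves the LSAPE, $(\bu,\bv)$
solves its dual, and $A(X)=E(\bu,\bv)$.
\end{lemma}
\begin{proof}
Every $\epsilon$-assignment $X'$ and every feasible pair $(\bu',\bv')$
satisfy $A(X')\geq\sum_{(i,j)\in X'}(u'_i+v'_j)=E(\bu',\bv')$. A certificate
attains equality.
\end{proof}

\section{A merging algorithm for solving the LSAPE}\label{sec-algo}
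We construct a certificate one row at a time. As usual, an addition, a
subtraction or a comparison takes one unit of time, and a number takes one
unit of space.

\subsection{Adding a row}
Suppose first that everything except one row can be assigned at no cost.

\begin{lemma}\label{lem-merge}
Given an edit cost matrix $\bC$, a row $r\in\cU$, and an
$\epsilon$-assignment $Z$ from $\cU\setminus\{r\}$ to $\cV$ on which $\bC$
vanishes, one can compute in $O(n(n+m))$ time and space a certificate
$(X,\bu,\bv)$ for $\bC$ such that
\begin{equation}\label{eq-top}
  u_i\leq u_r\qquad\text{for all }i\in\cU_\epsilon.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $n$. Let $\delta=c_{r,q}\geq0$ be a smallest entry of row
$r$, with $q\in\cV_\epsilon$.

If $q=\epsilon$ or $(\epsilon,q)\in Z$, which is always so when $n=1$, it
suffices to take $X=(Z\setminus\{(\epsilon,q)\})\cup\{(r,q)\}$, $u_r=\delta$,
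and all other dual variables zero.

Otherwise $q\in\cV$ and $(s,q)\in Z$ for some $s\in\cU\setminus\{r\}$. Delete
column $q$, and replace rows $r$ and $s$ by a single new row $t$ with entries
\begin{equation}\label{eq-merge}
  c_{t,j}=\min\{c_{r,j}-\delta,\;c_{s,j}\}\geq0,
  \qquad j\in\cV_\epsilon\setminus\{q\}.
\end{equation}
The induction hypothesis applies to this matrix, the row $t$ and
$Z\setminus\{(s,q)\}$. It gives a certificate $(X',\bu,\bv)$ with
$u_i\leq u_t$ for all its rows $i$. Let $(t,\ell)$ be the cell of $X'$ in row
$t$. Discard this cell, give column $\ell$ to one of $r,s$ that attains the
minimum in Eq.~\ref{eq-merge} for $j=\ell$, and give column $q$ to the other.
The result is an $\epsilon$-assignment $X$ from $\cU$ to $\cV$. Replace the
variable $u_t$ by
\[
  u_r=u_t+\delta,\qquad u_s=u_t,\qquad v_q=-u_t.
\]
Eq.~\ref{eq-top} holds because $\delta\geq0$. Outside rows $r,s$ and column
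$q$ nothing has changed, so three groups of cells remain to be checked.
\begin{itemize}
\item \emph{Rows $r,s$ and a column $j\neq q$.} By Eq.~\ref{eq-merge}, the
  inequality $u_t+v_j\leq c_{t,j}$ says exactly that $u_r+v_j\leq c_{r,j}$
  and $u_s+v_j\leq c_{s,j}$. Since $u_t+v_\ell=c_{t,\ell}$, there is equality
  in column $\ell$ for the row that received it.
\item \emph{Rows $r,s$ and column $q$.} There is equality in both cells:
  $u_r+v_q=\delta=c_{r,q}$ and $u_s+v_q=0=c_{s,q}$.
\item \emph{Any other row $i\in\cU_\epsilon$ and column $q$.} This cell is
  not in $X$, and $u_i+v_q=u_i-u_t\leq0\leq c_{i,q}$.
\end{itemize}
Hence $(X,\bu,\bv)$ is a certificate for $\bC$.

The recursion has at most $n$ levels. Pass each matrix as a list of pointers
to its rows and a list of its surviving columns, so that only row $t$ has to
be written. Keep assignments as lists of at most $n+m$ cells. Each level then
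takes $O(n+m)$ time and space.
\end{proof}

\begin{example}
Take $r=3$ and $Z=\{(1,1),(2,2),(\epsilon,3)\}$ in the first matrix below.
Stars mark the cells of $Z$, and $\delta$ is underlined. Rows $3$ and $1$
merge into $t$, and then rows $t$ and $2$ merge into $t'$.
\[
\begin{array}{c|lll|l}
 &1&2&3&\epsilon\\\hline
1&0^*&1&6&5\\
2&4&0^*&3&2\\
3&\underline{1}&5&7&8\\\hline
\epsilon&2&3&0^*&0
\end{array}
\quad\longrightarrow\quad
\begin{array}{c|ll|l}
 &2&3&\epsilon\\\hline
2&0^*&3&2\\
t&\underline{1}&6&5\\\hline
\epsilon&3&0^*&0
\end{array}
\quad\longrightarrow\quad
\begin{array}{c|l|l}
 &3&\epsilon\\\hline
t'&3&\underline{2}\\\hline
\epsilon&0^*&0
\end{array}
\]
Row $t'$ takes column $\epsilon$, with $u_{t'}=2$. On the way back,
$(t',\epsilon)$ is replaced by $(2,\epsilon)$ and $(t,2)$, and then $(t,2)$
by $(1,2)$ and $(3,1)$. We obtain
$X=\{(1,2),(2,\epsilon),(3,1),(\epsilon,3)\}$, $(u_1,u_2,u_3)=(3,2,4)$ and
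$(v_1,v_2,v_3)=(-3,-2,0)$, with $A(X)=E(\bu,\bv)=4$.
\end{example}

\subsection{Main algorithm}
Subtracting the dual variables found for the earlier rows always brings us to
the situation of Lemma~\ref{lem-merge}.

\begin{theorem}\label{th-main}
For every edit cost matrix $\bC$ with $n,m\geq1$, optimal solutions of the
LSAPE and of its dual, of equal value, can be computed in
$O(\min\{n,m\}^2\max\{n,m\})$ time and $O(nm)$ space.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-cert} it is enough to compute a certificate. The
definitions are symmetric in rows and columns, so we may transpose $\bC$ if
necessary and assume $n\leq m$.

For the matrix consisting of row $\epsilon$ alone, a certificate is given by
$X=\{\epsilon\}\times\cV$, $u_\epsilon=0$ and $v_j=c_{\epsilon,j}$. Now add
the rows of $\cU$ one by one. Let $(Z,\mathbf{a},\mathbf{b})$ be a
certificate for the rows already present, and let $r$ be the next row. For
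$i$ ranging over these rows and $r$, put
\[
  a_r=\min_{j\in\cV_\epsilon}(c_{r,j}-b_j),\qquad
  \overline{c}_{i,j}=c_{i,j}-a_i-b_j.
\]
Then $\overline{\bC}$ is an edit cost matrix that vanishes on $Z$, so
Lemma~\ref{lem-merge} gives a certificate $(X,\bu,\bv)$ for it. Since
\[
  c_{i,j}-(a_i+u_i)-(b_j+v_j)=\overline{c}_{i,j}-u_i-v_j,
\]
the triple $(X,\mathbf{a}+\bu,\mathbf{b}+\bv)$ is a certificate for $\bC$
restricted to the enlarged set of rows.

Each of the $n$ steps takes $O(nm)$ time and space, and only its certificate
is kept for the next one. The total is $O(n^2m)$ time and $O(nm)$ space.
\end{proof}

\section*{Conclusion}
The time and space bounds of \cite{bb16} follow from one operation on edit
cost matrices, the merging of two rows that compete for a column. The
operation can be undone because the merged row has the largest dual variable,
so that no other row prefers the restored column. Removals and insertions
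need separate treatment only in the base cases, and the equality of the
primal and dual optima comes out of the construction.

\end{document}
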